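\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\Dom}{dom}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\{0,1\}^*}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Bounds on the Number of Codewords of Optimal Prefix-Free Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal prefix-free machine $V$ is an instantaneous code in which a symbol $s$ may have many codewords. Tadaki proved that the gap between their number and any right-computable upper bound $f(s)$ tends to infinity. In this paper we determine the rate. The gap is at least $H(s)/a-O(1)$ for every $s$, where $H$ is program-size complexity and $a$ depends only on $V$. When $H$ is defined by a suitably constructed reference machine, $a$ can be taken to be one plus the oscillation of $H_V-H$, and for every $a$ some machine attains the bound. If $f$ is an upper bound at only one string of each length, then some string of each length $n$ still has gap at least $H(n)/(a+\eps)-O(1)$. Here the reference machine depends on $\eps>0$, and no reference machine permits $\eps=0$. It follows that for every optimal machine there are infinitely many $n$ such that all strings of length $n$ have $\Omega(\log n)$ codewords.
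\end{abstract}

\section{Introduction}

Algorithmic information theory measures the information in a binary string $s$ by its \textit{program-size complexity} $H(s)$, the least length of an input on which a fixed optimal prefix-free machine prints $s$. Following Chaitin~\cite{C75}, one may view any such machine $V$ as the decoder of an instantaneous code. Its outputs are the symbols, and the elements of $V^{-1}(s)$ are the codewords of the symbol $s$. We write $N_V(s)$ for their number.

Tadaki~\cite[Theorem~7]{T10} showed that $N_V$ cannot be approximated well from above. If $f$ is right-computable and $N_V\le f$, then
\begin{equation}\label{eq:tadaki}
  \lim_{s\to\infty}\bigl(f(s)-N_V(s)\bigr)=\infty.
\end{equation}
He deduced that $N_V$ is unbounded~\cite[Corollary~8]{T10}. We call $f(s)-N_V(s)$ the \textit{gap} of $f$ at $s$.

The strongest quantitative results known to us come from work on the difficulty of computing $H$. Beigel et al.~\cite{B06} proved that an algorithm listing candidates for the complexity of $n$-bit strings must sometimes list $\Omega(n)$ of them. Bauwens and Shen~\cite[Theorem~2]{BS14}, sharpening a theorem of G\'acs, found for each $n$ an $n$-bit string $s$ such that describing $H(s)$ given $s$ takes $\log_2 n-O(1)$ bits. From $s$ and its gap one can find all codewords of $s$. These results therefore give one string of each length $n$ with gap $\Omega(n)$, and likewise one with $\Omega(n)$ codewords. They leave the constant factors unspecified and do not bound the gap at the other strings.

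In this paper we bound the gap at every string, with the best possible constant. Say that $V$ has \textit{width at most} $a$ if the values of $H_V-H$ lie among $a$ consecutive integers. Every optimal machine has finite width, but the value depends on the reference machine which defines $H$. In Section~\ref{sec:ref} we construct a reference machine for any given rational $\eps>0$. Relative to it, we prove the following in Sections~\ref{sec:gap}--\ref{sec:dist} for every $V$ of width at most $a$.
\begin{enumerate}
\item Every right-computable $f\ge N_V$ satisfies
\begin{equation*}
  f(s)-N_V(s)\ge H(s)/a-O(1)\quad\text{for all }s.
\end{equation*}
For some such $V$ and $f$ the gap equals $\lfloor H(s)/a\rfloor$ for all $s$.
\item Let $f$ be right-computable, and assume only that $f(s)\ge N_V(s)$ for at least one $s$ of each length. Then each length $n$ has a string with gap at least $H(n)/(a+\eps)-O(1)$. With $\eps=0$ this fails for some $V$ and $f$, whatever the reference machine.
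\item For large $n$, the fraction of $n$-bit strings with more than $k$ codewords is at least $2^{-ak-O(\log(k+1))}$. Each length $n$ has a string with at least $n/a-O(1)$ codewords. For infinitely many $n$, \emph{every} $n$-bit string has at least $(\log_2 n)/(a+\eps)-O(1)$ codewords.
\end{enumerate}
The special reference machine is needed only to identify the constants. With any other one, these lower bounds hold for every optimal $V$ with some constant $a$ depending on $V$. We also extend (i), with the exact rate, to non-optimal machines whose complexity is bounded by a recursive function of $H$.

We use several ideas from earlier work. The processes $A_q$ in Section~\ref{sec:ref} adapt White's strategy in the game of~\cite{BS14}, which builds on a proof by Kalinina. We obtain exact constants by making all these strategies part of the reference machine. Optimal machines tailored to a given purpose appear, for instance, in Muchnik and Positselsky~\cite{MP02}. A qualitative relative of (ii) is the theorem of Bienvenu et al.~\cite{BDNM15} that the set on which a Solovay function is tight is finite or hyperimmune.

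\section{Preliminaries}

\subsection{Basic Notation}

We write $\N$ for the nonnegative integers, $\N^+$ for the positive integers, $\#S$ for the size of a set $S$, and $\abs{s}$ for the length of $s\in\X$. Strings are identified with elements of $\N$ in length-lexicographic order, so the strings of length $m$ are the numbers $2^m-1,\dots,2^{m+1}-2$. Logarithms are binary, ``r.e.'' means recursively enumerable, and $\psi^k$ is the $k$th iterate of $\psi$.

A function $f\colon\X\to\N\cup\{\infty\}$ is \textit{right-computable} if $\{(s,n)\in\X\times\N\mid f(s)\le n\}$ is r.e. A function $r\colon\X\to[0,\infty)$ is \textit{lower-computable} if $\{(s,x)\in\X\times\Q\mid x<r(s)\}$ is r.e.

\subsection{Algorithmic Information Theory}

A \textit{prefix-free machine} is a partial recursive function $C$ on strings such that no element of $\Dom C$ is a proper prefix of another. Put
\begin{equation*}
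  H_C(s)=\min\{\abs{p}\mid C(p)=s\},\quad N_C(s)=\#C^{-1}(s).
\end{equation*}
Either may be infinite. We read $f(s)-N_C(s)$ as $\infty$ if $f(s)=\infty$, and as $-\infty$ if only $N_C(s)$ is infinite. A prefix-free machine $U$ is \textit{optimal} if $H_U\le H_C+O(1)$ for every prefix-free machine $C$. One optimal machine $U$ serves as the \textit{reference machine}, and $H=H_U$. A change of $U$ alters $H$ by $O(1)$.

The following facts are standard~\cite{C75,DH10}. We have $H(s,t)\le H(s)+H(t)+O(1)$ and $H(s)\le\abs{s}+H(\abs{s})+O(1)$. Applying a fixed partial recursive function increases $H$ by at most a constant. Also $H(n)\le L(n)+O(1)$, where
\begin{equation*}
  L(n)=\lceil\log(n+2)\rceil+2\lceil\log\log(n+2)\rceil,
\end{equation*}
and in particular $H(n)\le2\log n+O(1)$ for $n\ge1$.

\begin{theorem}[see \cite{C75,DH10}]\label{thm:standard}
The following hold.
\begin{enumerate}
\item Let $R\subset\X\times\N$ be r.e.\ with $\sum_{(s,\ell)\in R}2^{-\ell}\le1$. Then some prefix-free machine has exactly one codeword of length $\ell$ for $s$ for each $(s,\ell)\in R$, and no other codewords.
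\item If $r$ is lower-computable and $\sum_s r(s)<\infty$, then $r(s)=O(2^{-H(s)})$.\hfill\IEEEQED
\end{enumerate}
\end{theorem}

Put $w(n)=\sum_{\abs{s}=n}2^{-H(s)}$. By Theorem~\ref{thm:standard}~(ii),
\begin{equation}\label{eq:w}
  w(n)=O(2^{-H(n)}).
\end{equation}
Looking at the smallest term of $w(n)$, we get
\begin{equation}\label{eq:max}
  \max_{\abs{s}=n}H(s)\ge n+H(n)-O(1).
\end{equation}

We also use Solovay's theorem that some total recursive $\sigma\colon\N\to\N$ satisfies $H(n)\le\sigma(n)+O(1)$ for all $n$ and $\sigma(n)\le H(n)+O(1)$ for infinitely many $n$ (see~\cite[Theorem~2.1]{BDNM15}). Replacing $\sigma$ by $\min\{\sigma,L\}$, we assume $\sigma\le L$.

The next definition measures how far a machine is from the reference machine.

\begin{definition}
A \emph{scale} is a nondecreasing total recursive $\psi\colon\N\to\N$ with $\psi(n)>n$ for all $n$. We put $\psi^*(n)=\max\{k\mid\psi^k(0)\le n\}$. A prefix-free machine $C$ is \emph{$\psi$-close} if there is $u\in\Z$ such that
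\begin{equation}\label{eq:close}
  H(s)\le H_C(s)+u<\psi(H(s))\quad\text{for all }s.
\end{equation}
It has \emph{width at most} $a\in\N^+$ if it is $\psi$-close for $\psi(n)=n+a$. In this case $\psi^*(n)=\lfloor n/a\rfloor$.\hfill\IEEEQED
\end{definition}

Thus a machine is optimal if and only if it has width at most $a$ for some $a$. Finally, we call $f$ a \textit{weak upper bound} on $N_C$ if for every $n$ some $s$ of length $n$ satisfies $N_C(s)\le f(s)$.

\section{The Reference Machine}\label{sec:ref}

All our lower bounds follow from Theorem~\ref{thm:ref} below. We need it uniformly in $f$, so we first introduce codes. Every $e\in\N$ is read effectively as a quadruple $(C,u,\psi,f)$. Here $C$ and $\psi$ are partial recursive functions given by indices, $u$ is an integer, and $f(s)=\inf\{n\mid(s,n)\in E\}$ for an r.e.\ set $E\subset\X\times\N$ given by an index.

\begin{theorem}\label{thm:ref}
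For every rational $\eps>0$ there are a reference machine $U$ and $c\in\N$ with the following property. Let $e$ code $(C,u,\psi,f)$, where $C$ is a prefix-free machine, $\psi$ is a scale, and \eqref{eq:close} holds. Let $k\in\N$.
\begin{enumerate}
\item Suppose that $N_C\le f$. If $f(s)-N_C(s)\le k$, then
\begin{equation*}
  H(s)<\psi^{k+1}(H(e)+c).
\end{equation*}
\item Suppose that $\psi$ is the scale $n\mapsto n+a$ and $f$ is a weak upper bound on $N_C$. If $f(s)-N_C(s)\le k$ for all $s$ of length $n$, then
\begin{equation*}
  H(n)\le(a+\eps)(k+1)+H(e)+c.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Given a quadruple, a \textit{$k$-certificate for $s$} is a nonempty finite set $P\subset C^{-1}(s)$ with $f(s)\le\#P+k$. The certificates can be enumerated from $e$. If $s$ has a codeword and $f(s)-N_C(s)\le k$, then $s$ has a $k$-certificate. If $P$ is one and $N_C(s)\le f(s)$, then $s$ has at most $k$ codewords outside $P$. Our plan is to lower $H(s)$ in steps, each of which forces $C$ to produce a new codeword.

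\textit{Construction.} Fix an optimal machine $U_0$, a rational $\rho$ with $1<\rho\le2^\eps$, and $d\in\N$ with
\begin{equation}\label{eq:d}
  2^{-d}\Bigl(3+\frac{2}{\rho-1}\Bigr)\le\frac12.
\end{equation}
We enumerate a set $R$ of \textit{requests} $(s,\ell)$. At any moment, let $\hat h(s)$ be the least $\ell$ requested for $s$ so far, or $\infty$ if there is none, and let $\hat w(n)=\sum_{\abs{s}=n}2^{-\hat h(s)}$. Let $h(s)$ be the final value of $\hat h(s)$.

Whenever a string $q\in\Dom U_0$ is found, we make the \textit{basic request} $(U_0(q),\abs{q}+d)$ and start two processes $A_q$ and $B_q$. Both work with the quadruple coded by $U_0(q)$, which need not satisfy any hypothesis. All processes are dovetailed.

The process $A_q$ treats, one after another, all triples $(s,k,P)$ such that $P$ is a $k$-certificate for $s$. It computes
\begin{equation*}
  \ell_i=\psi^i(\abs{q}+d)\qquad(0\le i\le k+1)
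\end{equation*}
and continues only if these numbers are defined and strictly increasing. If $\abs{p}+u<\ell_{k+1}$ for some $p\in P$, it \textit{discards} the triple, that is, it passes to the next one. Otherwise it performs rounds $i=k,k-1,\dots,0$. In round $i$ it requests $(s,\ell_i)$ and waits until it observes one of the following:
\begin{enumerate}
\item[(a)] $\hat h(s)<\ell_i$;
\item[(b)] $\ell_i\le\abs{p}+u<\ell_{i+1}$ for some $p\in C^{-1}(s)$.
\end{enumerate}
In case (a) it discards the triple, and in case (b) it goes on to the next round. If all $k+1$ rounds end with (b), it stops permanently.

The process $B_q$ computes $a=\psi(0)$, continues only if $a\ge1$, and puts
\begin{equation*}
  \theta_j=2^{-\abs{q}-d}(\rho2^a)^{-j}.
\end{equation*}
It treats, one after another, all tuples $(n,k,(P_s)_{\abs{s}=n})$ such that each $P_s$ is a $k$-certificate for $s$. For each tuple it performs rounds $j=k+1,k,\dots,1$. Round $j$ has three steps, in which $s$ ranges over the strings of length $n$.
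\begin{enumerate}
\item[1)] Wait until $\hat h(s)\le\abs{p}+u$ for all $s$ and all $p\in P_s$.
\item[2)] If $\hat w(n)>\theta_j$, discard the tuple. Otherwise put $t_s=\hat h(s)$ and request $(s,t_s-a)$ for all $s$. This step is executed without interruption.
\item[3)] Wait until, for every $s$, some $p_s\in C^{-1}(s)$ with $\abs{p_s}+u<t_s$ has been found. Add $p_s$ to $P_s$.
\end{enumerate}
If all $k+1$ rounds are completed, the process stops permanently. We call the requests of one execution of step~2 a \textit{move on length $n$}, and we call $\sum_s2^{a-t_s}$ its \textit{weight}. The weight of a move in round $j$ is at most
\begin{equation}\label{eq:move}
  2^a\theta_j=\theta_{j-1}/\rho\le2^{-\abs{q}-d}.
\end{equation}
In particular all requested lengths are nonnegative.

\textit{The total weight.} Call $s$ \textit{ordinary} if $(s,h(s))$ is a basic request or a request of some $A_q$. Let $\alpha_n$ be the sum of $2^{-h(s)}$ over the ordinary strings of length $n$. If $A_q$ requests $(s,\ell)$ and later makes any further request, then $h(s)<\ell$, because either it has observed (a) or it has requested a smaller length for $s$. So only the last request of $A_q$, if there is one, can have the form $(s,h(s))$. Its length is at least $\abs{q}+d$. Counting the basic requests as well, we obtain
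\begin{equation}\label{eq:alpha}
  \sum_n\alpha_n\le2\sum_{q\in\Dom U_0}2^{-\abs{q}-d}\le2^{1-d}.
\end{equation}

A move on length $n$ lowers $\hat h$ at every string of that length. Hence there are finitely many such moves, and only the last can contain a request $(s,h(s))$. Let $\mu_n$ be the weight of the last one, with $\mu_n=0$ if there is none. Then
\begin{equation}\label{eq:split}
  \sum_{\abs{s}=n}2^{-h(s)}\le\alpha_n+\mu_n.
\end{equation}
Suppose that the last move on length $n$ is made by $B_q$ in round $j$. If $B_q$ never moves again, we use the bound $\mu_n\le2^{-\abs{q}-d}$. This case occurs for at most one $n$ for each $q$. If $B_q$ does move again, it does so on another length, so it has discarded the tuple in round $j-1$. At that moment $\hat w(n)>\theta_{j-1}\ge\rho\mu_n$ by \eqref{eq:move}, and \eqref{eq:split} gives $\mu_n\le\alpha_n/(\rho-1)$. Therefore
\begin{equation*}
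  \sum_n\mu_n\le2^{-d}+\frac{2^{1-d}}{\rho-1}.
\end{equation*}
Together with \eqref{eq:d}, \eqref{eq:alpha} and \eqref{eq:split}, this yields $\sum_s2^{-h(s)}\le1/2$.

The lengths requested for $s$ form a set of integers with minimum $h(s)$, so $\sum_{(s,\ell)\in R}2^{-\ell}\le1$. Theorem~\ref{thm:standard}~(i) gives a machine $U$ with $H_U=h$. It is optimal because $h\le H_{U_0}+d$. We take it as the reference machine.

\textit{Verification.} Let $e$ be as in the statement, and let $q$ be a shortest string with $U_0(q)=e$. Since $U_0$ is optimal, $\abs{q}+d\le H(e)+c_0$ with $c_0$ independent of $e$.

For (i), consider $A_q$. Each round ends. Indeed, if (a) never holds then $H(s)=\ell_i$, and by \eqref{eq:close} a shortest element of $C^{-1}(s)$ satisfies (b). The codewords found in different rounds are distinct and lie outside $P$. Since $N_C(s)\le f(s)$, there cannot be $k+1$ of them. Thus every triple is reached and discarded. A triple is discarded either because $H_C(s)+u<\ell_{k+1}$ or because of (a). In both cases $H(s)<\ell_{k+1}\le\psi^{k+1}(H(e)+c_0)$.

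For (ii), consider $B_q$. The wait in step~1 ends by the first inequality of \eqref{eq:close}. After a move we have $H_C(s)+u<H(s)+a\le t_s$, so the wait in step~3 ends too. By step~1, $p_s$ is shorter than all earlier elements of $P_s$. Completing $k+1$ rounds would therefore give $N_C(s)>f(s)$ for every $s$ of length $n$, which is impossible for a weak upper bound. Thus every tuple is reached and discarded, and so $w(n)>\theta_{k+1}$. By \eqref{eq:w},
\begin{equation*}
  H(n)\le\abs{q}+d+(a+\log\rho)(k+1)+c_1,
\end{equation*}
where $c_1\in\N$ depends only on $U$. Both claims hold with $c=c_0+c_1$.
\end{IEEEproof}

From now on we fix a rational $\eps>0$ and, unless stated otherwise, use the reference machine of Theorem~\ref{thm:ref}.

\section{The Gap of an Upper Bound}\label{sec:gap}

We first prove the main theorem, for machines that need not be optimal. We then show that it is exact up to an additive constant.

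\begin{theorem}\label{thm:main}
Let $\psi$ be a scale, let $C$ be a $\psi$-close machine, and let $f\ge N_C$ be right-computable. Then, for all $s$,
\begin{equation*}
  f(s)-N_C(s)\ge\psi^*(H(s))-O(1).
\end{equation*}
In particular, if $V$ has width at most $a$ and $f\ge N_V$ is right-computable, then, for all $s$,
\begin{equation*}
  f(s)-N_V(s)\ge H(s)/a-O(1).
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Let $e$ code $(C,u,\psi,f)$, with $u$ as in \eqref{eq:close}, and put $b=H(e)+c$. Suppose that $k=f(s)-N_C(s)$ is finite. Since $b\le\psi^b(0)$, Theorem~\ref{thm:ref}~(i) gives $H(s)<\psi^{k+b+1}(0)$. Hence $\psi^*(H(s))\le k+b$.
\end{IEEEproof}

Since $H(s)\to\infty$, this contains \eqref{eq:tadaki}. It also extends \eqref{eq:tadaki} to every prefix-free machine $C$ with $H_C\le\varphi\circ H$ for a total recursive $\varphi$, because such a machine is $\psi$-close for some scale. For example, let $H_C\le TH+O(1)$ with a rational $T>1$. We may take $\psi(n)=\lfloor Tn\rfloor+t$ for a constant $t\ge2$. Then $\psi^k(0)=\Theta(T^k)$, and the gap is at least $\log_T(H(s)+1)-O(1)$.

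For the converse direction we use the following lemma. It is a variant of the familiar machine with one codeword of each length above $H(s)$ (see~\cite[Section~4]{BKS25}).

\begin{lemma}\label{lem:levels}
Let the reference machine be arbitrary, and let $\psi$ be a scale. Let the sets $I(s)\subset\N$ be r.e.\ uniformly in $s$, with $\min I(s)=\psi^*(H(s))$. Then some $\psi$-close machine $C$ satisfies $N_C(s)=\#I(s)$ for all $s$.
\end{lemma}

\begin{IEEEproof}
Request $(s,\psi^{i+1}(0))$ for all $s$ and all $i\in I(s)$. The lengths requested for $s$ are distinct. By the definition of $\psi^*$, the least of them, $\ell$, satisfies $H(s)<\ell\le\psi(H(s))$. Their total weight is therefore at most $2^{1-\ell}\le2^{-H(s)}$. Theorem~\ref{thm:standard}~(i) gives the machine, and \eqref{eq:close} holds with $u=-1$.
\end{IEEEproof}

\begin{theorem}\label{thm:attain}
Let the reference machine be arbitrary.
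\begin{enumerate}
\item For every scale $\psi$ there are a $\psi$-close machine $C$ and a total recursive $f$ such that
\begin{equation*}
  f(s)-N_C(s)=\psi^*(H(s))\quad\text{for all }s.
\end{equation*}
In fact, any total recursive $f>\psi^*\circ H$ can be used.
\item For every optimal $V$ there are a prefix-free machine $W$ with $H_W=H_V$ and a right-computable $f$ such that $f-N_W=H_V$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) A total recursive $f>\psi^*\circ H$ exists, because $\psi^*(H(s))\le H(s)\le2\abs{s}+O(1)$. Since $\psi^*\circ H$ is right-computable, Lemma~\ref{lem:levels} applies to $I(s)=\{i\mid\psi^*(H(s))\le i<f(s)\}$.

(ii) Enumerate the graph of $V$, and let $W$ retain a codeword only if it is shorter than all earlier codewords of the same symbol. Clearly $H_W=H_V$. Let $p_1,\dots,p_r$ be the codewords retained for $s$, in order. The function $f(s)=\min_j(j+\abs{p_j})$ is right-computable. The minimum is attained at $j=r$, so $f(s)=N_W(s)+H_V(s)$.
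\end{IEEEproof}

The constant in Theorem~\ref{thm:main} does require a choice of reference machine. If $H$ took only even values, the machine constructed in (i) for $\psi(n)=n+2$ would satisfy $H_C=H+2$. It would then have width at most $1$ and gap $H/2$.

We can now characterize the attainable gaps and the attainable recursive bounds. The criterion is a Kraft-type condition for an alphabet of $2^a$ letters.

\begin{corollary}\label{cor:kraft}
Let $a\in\N^+$ and let $g\colon\X\to\N$ be right-computable. The following conditions (i) and (ii) are equivalent. If $g$ is total recursive, they are also equivalent to (iii).
\begin{enumerate}
\item $\sum_s2^{-ag(s)}<\infty$.
\item There are $V$ of width at most $a$ and a right-computable $f\ge N_V$ with $f-N_V\le g+O(1)$.
\item There is $V$ of width at most $a$ with $N_V\le g+O(1)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{thm:standard}~(ii) and Kraft's inequality, (i) is equivalent to $H\le ag+O(1)$. This inequality follows from either (ii) or (iii) by Theorem~\ref{thm:main}. Conversely, it implies (ii) by Theorem~\ref{thm:attain}~(i). If $g$ is total recursive, we may take $f$ there to be $g$ plus a constant, which gives (iii).
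\end{IEEEproof}

\section{The Gap of a Weak Upper Bound}\label{sec:weak}

A weak upper bound may fail at all but one string of each length, and that string need not be effectively identifiable. Such a bound is still far from tight somewhere in every length.

\begin{theorem}\label{thm:weak}
Let $V$ have width at most $a$, and let $f$ be a right-computable weak upper bound on $N_V$. Then, for all $n$,
\begin{equation*}
  \max_{\abs{s}=n}\bigl(f(s)-N_V(s)\bigr)\ge\frac{H(n)}{a+\eps}-O(1).
\end{equation*}
\end{theorem}

\begin{IEEEproof}
The maximum is nonnegative. If it is finite, take it as $k$ in Theorem~\ref{thm:ref}~(ii), with one fixed code $e$ for all $n$.
\end{IEEEproof}

In view of Theorem~\ref{thm:main}, one might expect a better construction to remove $\eps$. The next theorem shows that none does. The idea is that, in a large group of symbols, the lightest one can skip a codeword at a cost which is small compared with the weight of the group.

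\begin{theorem}\label{thm:eps}
Let the reference machine be arbitrary, and let $a\in\N^+$. There are $\delta>0$ and a machine $V$ of width at most $a$ such that, for all large $n$,
\begin{equation*}
  \min_{\abs{s}=n}N_V(s)\le\frac{1-\delta}{a}\log n.
\end{equation*}
For this $V$, the statement of Theorem~\ref{thm:weak} with $\eps=0$ is false.
\end{theorem}

\begin{IEEEproof}
Put $\kappa(s)=\lfloor H(s)/a\rfloor$. For $1\le m\le n$, let $S_{m,n}=\{0^{n-m}y\mid\abs{y}=m\}$. For a suitable constant $c_2$, independent of $m$ and $n$, every $s\in S_{m,n}$ satisfies
\begin{equation*}
  \kappa(s)\le F_{m,n}:=\lfloor(L(n)+2m+c_2)/a\rfloor.
\end{equation*}

For each such pair $(m,n)$ we run a procedure with counters $x(s)$ for $s\in S_{m,n}$, all starting at $F_{m,n}$. Let $v$ denote the current value of $\sum_{s\in S_{m,n}}2^{-ax(s)}$. The procedure also increases numbers $r_m(s)$, which are initially zero for all strings. It works in phases. A phase starts by setting $v_0=v$, and continues as follows.
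\begin{enumerate}
\item[1)] While $v<2v_0$, search for $s\in S_{m,n}$ with $\kappa(s)<x(s)$, and decrease $x(s)$ by one.
\item[2)] Choose $s$ with the largest counter, and add $v$ to $r_m(s)$.
\item[3)] Wait until $\kappa(s)\le x(s)-2$ is confirmed. Then decrease $x(s)$ by two in a single step, and start a new phase.
\end{enumerate}

We always have $x(s)\ge\kappa(s)$, so $v\le2^aw(n)$. Each amount added in step~2 is at least twice the preceding one. Summing over $n$, we get $\sum_sr_m(s)\le2^{a+1}$. Theorem~\ref{thm:standard}~(ii), applied to $\sum_m m^{-2}r_m$, gives $\gamma>0$ such that $2^{-H(s)}\ge\gamma m^{-2}r_m(s)$ for all $m$ and $s$.

Fix $m$ with $\gamma m^{-2}2^m\ge2^{2a}$, and put $M=2^m$. The string chosen in step~2 satisfies $v\ge M2^{-ax(s)}$. Hence $2^{-H(s)}\ge2^{-a(x(s)-2)}$, and the wait in step~3 ends. So for this $m$ and every $n\ge m$, the procedure eventually remains in step~1, with $x(s)=\kappa(s)$ for all $s\in S_{m,n}$.

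For $s\in S_{m,n}$, let $I(s)$ be the set of values taken by $x(s)$. For $s$ outside the recursive set $\bigcup_{n\ge m}S_{m,n}$, let $I(s)=\{i\mid i\ge\kappa(s)\}$. Lemma~\ref{lem:levels} gives $V$ of width at most $a$ with $N_V(s)=\#I(s)$.

Fix $n\ge m$, and write $S=S_{m,n}$ and $F=F_{m,n}$. Let $J$ be the number of completed phases, and let $\Delta=\max_{s\in S}(F-\kappa(s))$, so that $\Delta\le F$. A completed phase multiplies $v$ by at most $2\cdot2^a\cdot2^{2a}\le2^{4a}$, and the unfinished phase multiplies it by less than $2$. The initial value of $v$ is $2^{m-aF}$, and its final value is at least $2^{a\Delta-aF}$. Thus $a\Delta\le m+4aJ+1$, and so $J\ge\Delta/4-m$. Each completed phase skips one value of one counter. Therefore
\begin{align*}
  \sum_{s\in S}N_V(s)&=M+\sum_{s\in S}(F-\kappa(s))-J\\
  &\le M+m+(M-1/4)\Delta.
\end{align*}
Some $s\in S$ thus has $N_V(s)\le2+(1-1/(4M))F$. Since $F=(1+o(1))(\log n)/a$, the first claim holds with $\delta=1/(8M)$.

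For the second claim, put $f(s)=2+\lceil(1-1/(4M))F_{m,\abs{s}}\rceil$ if $\abs{s}\ge m$, and $f(s)=\infty$ otherwise. This is a right-computable weak upper bound on $N_V$. For large $n$, its values on length $n$ are at most $(1-\delta)(\log n)/a$, and hence so are its gaps. But $H(n)\ge\log n$ for infinitely many $n$, since $\sum_n2^{-H(n)}$ converges.
\end{IEEEproof}

\section{The Distribution of the Number of Codewords}\label{sec:dist}

We now use the uniformity in $e$ of Theorem~\ref{thm:ref} to estimate how many symbols have many codewords. Theorem~\ref{thm:dist} strengthens \cite[Corollary~8]{T10} in three ways.

\begin{theorem}\label{thm:dist}
Let $V$ have width at most $a$. There is $b\in\N$ such that the following hold.
\begin{enumerate}
\item For every $n$, some $s$ of length $n$ has $N_V(s)\ge n/a-b$.
\item If $k\ge1$ and $j\ge ak+3\log k+b$, then every string $x$ has an extension $xy$ with $\abs{y}=j$ and $N_V(xy)>k$. Hence, for every $n\ge j$, at least a fraction $2^{-j}$ of the strings of length $n$ have more than $k$ codewords.
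\item For every $m$ there is $n$ with $2^m-1\le n\le2^{m+1}-2$ such that every $s$ of length $n$ has $N_V(s)\ge m/(a+\eps)-b$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In each part, $e$ codes $V$, a fixed $u$ as in \eqref{eq:close}, the scale $n\mapsto n+a$, and a function $f$ which equals $k$ on a specified finite set and $\infty$ elsewhere. The gap of $f$ on that set is at most $k$. The $O(1)$ terms do not depend on $n$, $m$, $k$, $j$ or $x$.

(i) Let $k=\max_{\abs{s}=n}N_V(s)$. We may assume that $z=n-ak$ is positive. Take $f=k$ on the strings of length $n$, so that $N_V\le f$. A code $e$ can be computed from $(n,z)$, whence $H(e)\le H(n)+2\log z+O(1)$. By \eqref{eq:max} and Theorem~\ref{thm:ref}~(i),
\begin{equation*}
  n+H(n)\le ak+H(n)+2\log z+O(1).
\end{equation*}
Thus $z\le2\log z+O(1)$, and $z$ is bounded.

(ii) The function $(x,j)\mapsto j^{-2}\sum_{\abs{y}=j}2^{-H(xy)}$, for $j\ge1$, is lower-computable and has a finite sum. By Theorem~\ref{thm:standard}~(ii), some $y$ of length $j$ satisfies
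\begin{equation*}
  H(xy)\ge j+H(x,j)-2\log j-O(1).
\end{equation*}
Suppose that $z=j-ak$ is positive and that $N_V(xy)\le k$ for all $y$ of length $j$. Take $f=k$ on these strings $xy$. A code $e$ can be computed from $(x,j,z)$, so Theorem~\ref{thm:ref}~(i) gives
\begin{equation*}
  H(xy)\le ak+H(x,j)+2\log z+O(1)
\end{equation*}
for all of them. Since $j\le2akz$, we obtain $z\le4\log z+2\log k+O(1)$. As $4\log z\le z/3+O(1)$, it follows that $z\le3\log k+O(1)$. This proves the first sentence of (ii). For the second, let $x$ range over the strings of length $n-j$.

(iii) Let $k$ be the largest value of $\min_{\abs{s}=n}N_V(s)$ over the stated range of $n$. We may assume that $z=\lfloor m/(a+\eps)\rfloor-k$ is positive. Take $f=k$ on all strings whose lengths lie in that range. Then $f$ is a weak upper bound on $N_V$, and a code $e$ can be computed from $(m,z)$. The numbers in the range are the strings of length $m$. So \eqref{eq:max} and Theorem~\ref{thm:ref}~(ii) give
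\begin{equation*}
  m+H(m)\le(a+\eps)k+H(m)+2\log z+O(1).
\end{equation*}
Since $(a+\eps)k\le m-z$, the number $z$ is again bounded.
\end{IEEEproof}

By Theorem~\ref{thm:eps}, the $\eps$ in (iii) cannot be removed. Our last theorem shows that, over the machines of width at most $a$, part (i) is exact up to an additive constant and the term $ak$ in (ii) is optimal. It also shows that (iii) cannot be extended to all lengths.

\begin{theorem}\label{thm:moment}
For every $a\in\N^+$ there is $V$ of width at most $a$ such that
\begin{equation}\label{eq:moment}
  2^{-n}\sum_{\abs{s}=n}2^{aN_V(s)}=O\bigl(2^{\sigma(n)-H(n)}\bigr).
\end{equation}
Consequently, the average of $N_V$ on length $n$ is at most $L(n)/a+O(1)$ for every $n$. Along an infinite set of lengths $n$, this average is bounded, the maximum of $N_V$ is at most $n/a+O(1)$, and the fraction of strings with at least $k$ codewords is $O(2^{-ak})$ uniformly in $k$.
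\end{theorem}

\begin{IEEEproof}
Choose $c_3\in\N$ with $H(s)\le\abs{s}+\sigma(\abs{s})+c_3$ for all $s$. Apply Theorem~\ref{thm:attain}~(i) to the scale $n\mapsto n+a$ and to $f(s)=1+\lfloor(\abs{s}+\sigma(\abs{s})+c_3)/a\rfloor$. For $\abs{s}=n$, the resulting machine satisfies
\begin{equation*}
  aN_V(s)\le n+\sigma(n)-H(s)+c_3+2a.
\end{equation*}
Now \eqref{eq:moment} follows from \eqref{eq:w}. Its right-hand side is $O(2^{L(n)})$ for all $n$, and is bounded along an infinite set of $n$. The claims on averages follow from Jensen's inequality, the claim on the maximum by keeping a single term of the sum, and the last claim from Markov's inequality.
\end{IEEEproof}

\end{document}
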